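\documentclass[final]{siamart171218}

\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\bc}{{\bf c}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{The best subspace for least squares in statistical inverse learning with unknown design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In regularization by projection the subspace is selected in advance, while the distribution of the sampling points is unknown. We ask which subspace is best when the design density is only known to be bounded from below. For forward operators that map onto a periodic Sobolev space, we study the smallest worst-case error of the maximum likelihood (ML) estimator over all finite-dimensional subspaces. Let $s$ be the approximation order of the ground truth and $t$ the degree of ill-posedness. We determine this error up to constants for $s>1/(2t+2)$ and show that no algebraic rate is possible otherwise. The minimax rate is attainable if and only if $s>1/2$. It is then attained by subspaces of Kashin type, whereas the singular subspaces miss it for every $s$.
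\end{abstract}

\begin{keywords}
Statistical inverse learning, regularization by projection, random design, Kashin subspaces, minimax rates.
\end{keywords}

\begin{AMS}
62G08, 62G20, 65J20, 41A46.
\end{AMS}

\section{Introduction}

In a linear inverse learning problem one seeks an element $f^\dagger$ of a Hilbert space $\cH$ from the observations
\begin{equation}\label{eq:model}
y_i=(Af^\dagger)(x_i)+\delta\epsilon_i,\qquad i=1,\dots,N.
\end{equation}
Here $A$ is a smoothing operator, $\delta>0$, the points $x_i$ are drawn independently from an unknown \emph{design measure} $\nu$, and the $\epsilon_i$ are independent standard normal variables, independent of the points. A simple way to stabilize the problem is to maximize the likelihood, that is, to solve a least squares problem, in a finite-dimensional subspace.

This method was analysed by Helin \cite{helin}. Call a sequence of subspaces $V_m$ admissible if it is nested, has dense union and satisfies $\dim V_m=m$. Let $P_m$ be the orthogonal projections onto $V_m$, and let $B_\nu$ be the normal operator of $A:\cH\to L^2(\nu)$. In \cite{helin} the ground truth belongs to
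\[
\Theta(s,R_0)=\{f \mid \norm{(I-P_m)f}_\cH\le R_0(m+1)^{-s}\text{ for all }m\ge0\},
\]
and the design belongs to both of the classes
\begin{align*}
\cP^>(t,D_1)&=\{\nu\mid \lambda_{\min}(P_mB_\nu|_{V_m})\ge D_1m^{-t}\text{ for all }m\},\\
\cP^\times(D_2)&=\{\nu\mid \norm{(P_mB_\nu P_m)^+B_\nu(I-P_m)}\le D_2\text{ for all }m\}.
\end{align*}
For $2s+1>t$, the ML estimator with a norm cut-off is shown there to converge at the rate $N^{-s/(2s+t+1)}$.

The two conditions on the design are of a different nature. The first asks that the data be informative enough, and it survives when further sampling points are mixed in. The second ties the subspaces, which the user selects, to the design, which the user does not know. In this paper we ask whether a good choice of subspace makes the second condition unnecessary. Suppose that a fixed fraction of the points is uniformly distributed and that nothing is known about the location of the rest. Which subspace should be used, and what rate does it give? We find that the singular subspaces never give the minimax rate, that other subspaces do when $s>1/2$, and that no subspace does when $s\le1/2$.

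We now specify the setting. Let $\nu_0$ be the uniform distribution on $\T^d=\R^d/\Z^d$ and let $|\cdot|$ be the maximum norm. The real Sobolev space $H^\alpha=H^\alpha(\T^d)$ carries the norm
\[
\norm g_\alpha^2=\sum_{j\in\Z^d}(1+|j|)^{2\alpha}|\hat g(j)|^2 .
\]
We assume that $A$ is an isomorphism of $\cH$ onto the reproducing kernel Hilbert space $H^a$, $a>d/2$. Examples with $\cH=L^2(\T^d)$ are invertible elliptic operators of order $-a$, such as ordinary smooth convolutions. Passing to an equivalent norm, we take $\norm f_\cH=\norm{Af}_a$. Put
\[
t=\frac{2a}d>1,\qquad r=a+sd,\qquad s_0=\frac1{2t+2}.
\]
The $m$th eigenvalue of $B_{\nu_0}$ is of order $m^{-t}$. For $s,R>0$ and $0<\kappa<1$ we consider the source set and the class of designs
\begin{align*}
\Xi(s,R)&=\{B_{\nu_0}^{s/t}g\mid \norm g_\cH\le R\}=\{f\mid\norm{Af}_r\le R\},\\
\cP_\kappa&=\{\nu\text{ a probability measure on }\T^d\mid \nu\ge(1-\kappa)\nu_0\}.
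\end{align*}
If $V_m$ is spanned by $m$ leading eigenvectors of $B_{\nu_0}$, then $\Xi(s,R)\subset\Theta(s,R_0)$ and $\cP_\kappa\subset\cP^>(t,D_1)$ for suitable $R_0$ and $D_1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $a,d,s,R,\kappa$ and $\delta$.

\begin{definition}
Let $V\subset\cH$ be finite-dimensional. The \emph{ML estimator} $f_{V,N}$ is the minimizer of $\sum_i((Af)(x_i)-y_i)^2$ over $f\in V$, provided that the minimizer is unique and has norm at most $2R$. Otherwise $f_{V,N}=0$. Its worst-case error is
\[
\cE_N(V)=\sup_{\nu\in\cP_\kappa}\ \sup_{f^\dagger\in\Xi(s,R)}\big(\E\norm{f_{V,N}-f^\dagger}_\cH^2\big)^{1/2}.
\]
\end{definition}

In our main result the infimum runs over all finite-dimensional subspaces. The subspace may depend on $N$ and on all parameters, but not on $\nu$ or the data.

\begin{theorem}\label{thm:main}
For $N\ge2$ it holds that
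\[
\inf_V\cE_N(V)\asymp
\begin{cases}
N^{-\frac{s}{2s+t+1}}&\text{if } s>\frac12,\\[1mm]
N^{-\frac1{2t+4}}(\log N)^{\frac{t+1}{2t+4}}&\text{if } s=\frac12,\\[1mm]
N^{-\frac{s-s_0}{2(s-s_0)+t}}&\text{if } s_0<s<\frac12 .
\end{cases}
\]
If $0<s\le s_0$, then $N^\eta\inf_V\cE_N(V)\to\infty$ for every $\eta>0$.
\end{theorem}

The theorem follows from a deterministic trade-off between bias and variance. Let $P$ be the orthogonal projection onto $V$, and put $G_\nu=PB_\nu|_V$ and $Q_\nu=G_\nu^{-1}PB_\nu$. Thus $Q_\nu f$ is the least squares solution for infinitely many observations. Define
\[
\beta(V)=\sup_{\nu\in\cP_\kappa}\ \sup_{f\in\Xi(s,1)}\norm{f-Q_\nu f}_\cH,
\qquad \Lambda(V)=\tr G_{\nu_0}^{-1}.
\]

\begin{theorem}\label{thm:tradeoff}
Let $s>s_0$. For real $m\ge2$,
\[
\inf\{\beta(V)\mid\Lambda(V)\le m^{t+1}\}\asymp b(m):=
\begin{cases}
m^{-s}&\text{if } s>\frac12,\\
(m^{-1}\log m)^{1/2}&\text{if } s=\frac12,\\
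m^{-s+\frac{1-2s}{2t}}&\text{if } s<\frac12.
\end{cases}
\]
\end{theorem}

In particular, subspaces that satisfy the other hypotheses of \cite{helin} cannot have $\cP_\kappa\subset\cP^\times(D_2)$, and the failure is polynomial.

\begin{corollary}\label{cor:cross}
Let $\{V_m\}$ be admissible. Suppose that $\nu_0\in\cP^>(t,D_1)$ and that $\Xi(s,1)\subset\Theta(s,R_0)$ for some $s>s_0$. Then, for every $\eta>0$ and all large $m$,
\[
\sup_{\nu\in\cP_\kappa}\norm{(P_mB_\nu P_m)^+B_\nu(I-P_m)}\ge m^{s_0-\eta}.
\]
\end{corollary}

The next theorem provides two points of comparison. Let $E_n$ be the set of $f\in\cH$ such that $Af$ has only frequencies $|j|\le n$. These are the leading singular subspaces for the uniform design.

\begin{theorem}\label{thm:svd}
Let $s>0$.
\begin{itemize}
\item[(i)] For $n\ge2$ and $m=n^d$ we have
\[
m^{\frac12-s}(\log m)^{-a-\frac12}\lesssim\beta(E_n)\lesssim m^{\frac12-s}.
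\]
Hence $\inf_n\cE_N(E_n)$ equals $N^{-\frac{s-1/2}{2s+t}+o(1)}$ if $s\ge\frac12$, and is bounded away from zero if $s<\frac12$.
\item[(ii)] There is an estimator whose root mean square error is $\lesssim N^{-s/(2s+t+1)}$, uniformly over $\nu\in\cP_\kappa$ and $f^\dagger\in\Xi(s,R)$.
\end{itemize}
\end{theorem}

\begin{remark}
The rate in part (ii) is the classical minimax rate for the single design $\nu_0$; see \cite{blanchard}. It is therefore the minimax rate over $\cP_\kappa$ for every $s>0$. Theorem \ref{thm:main} then says that \emph{least squares on a fixed subspace can be minimax optimal if and only if $s>1/2$.} The loss occurs however small $\kappa$ is, and although every observation obeys \eqref{eq:model}. The estimator in part (ii) is least squares on $E_n$ after some of the observations have been discarded. For $\cH=L^2$ and elliptic $A$, the set $\Xi(s,R)$ is comparable to a ball in $H^{sd}$, so the threshold is the one for continuity of $f^\dagger$.
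\end{remark}

\subsection{Literature overview}

Seidman \cite{seidman} showed that least squares projection can diverge for exact data. The divergence can be arbitrarily fast \cite{spies}, and convergence for all exact solutions is characterized by uniform boundedness of the oblique projections $Q_\nu$; see \cite{kindermann}. These works fix the norm of the data space, so that the singular subspaces are always available as a safe choice. Here that norm is unknown, and the lower bounds must hold for every subspace. Rates in inverse learning are known for spectral methods \cite{blanchard}, for projections under the condition $\cP^\times$ \cite{helin}, and for $\ell^1$-penalties \cite{rastogi}.

In regression, $\cP_\kappa$ is the class of covariate shifts with bounded likelihood ratio. Ma, Pathak and Wainwright \cite{ma} proved that kernel ridge regression is nearly optimal in $L^2$ over such classes. They also gave examples, with a ratio bound growing with $N$, where least squares over a ball is not optimal. The amplification of misspecification by the design is studied in \cite{amortila}. Maran and Szepesv\'ari \cite{maran} treat it in the uniform norm. They construct feature spaces whose Lebesgue constant is highly sensitive to the design, and they stabilize least squares by ridge weights on auxiliary features. We are not aware of earlier work that optimizes the worst-case error over all subspaces in an ill-posed problem.

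Our upper bound is closest to the work of Temlyakov \cite{temlyakov}, who bounds the $L^2$-error of least squares by the Kolmogorov width in the uniform norm; see also \cite{cohen}, which inspired the cut-off in \cite{helin}. For Sobolev balls these widths are realized by the subspaces of Kashin \cite{kashin} and of Garnaev and Gluskin \cite{garnaev}. We obtain such subspaces from restricted isometries in the known way \cite{baraniuk,kt}. To control the error in $\cH$ we need a Bernstein inequality on the subspace and a bound for the $\cH$-norm of the approximant as well. The threshold $s=1/2$ comes from the last requirement. The lower bound moves sampling points continuously until a degeneracy occurs, an idea familiar from Mairhuber's theorem \cite{mairhuber}, and combines this with an energy increment argument.

Section \ref{sec:prelim} collects elementary estimates. In section \ref{sec:conc} we express $\cE_N$ through $\beta$ and $\Lambda$. The upper bounds are proved in section \ref{sec:upper} and the lower bounds in section \ref{sec:lower}. Section \ref{sec:concl} lists what remains open.

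\section{Mathematical preliminaries}\label{sec:prelim}

From now on we identify $f$ with $Af$. Then $\cH=H^a$, and $Q_\nu$ is the $L^2(\nu)$-orthogonal projection onto $V$. It does not change when $\nu$ is multiplied by a constant. Moreover, $\Lambda(V)=\sum_i\norm{u_i}_a^2$ for every $L^2$-orthonormal basis $(u_i)$ of $V$. We always take this basis to be orthogonal in $H^a$ as well, with $\norm{u_i}_a$ nondecreasing. Distances in $L^2(\nu_0)$ are denoted by $\dist$.

\begin{lemma}\label{lem:basic}
We have $\Lambda(V)\gtrsim(\dim V)^{t+1}$ and $\beta(V)\gtrsim(1+\dim V)^{-s}$. If $\norm v_a\le H\norm v_0$ on $V$, then $\dim V\lesssim H^{2/t}$, $\Lambda(V)\lesssim H^{2+2/t}$, and
\begin{equation}\label{eq:lebesgue}
\norm{f-Q_\nu f}_a\lesssim\norm{f-v}_a+H\norm{f-v}_\infty
\qquad (f\in H^a,\ v\in V,\ \nu\in\cP_\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Assume that $\norm v_a\le H\norm v_0$ on $V$. Then the Fourier coefficients with $(1+|j|)^a\le H$ determine $v\in V$, which gives the upper bounds for $\dim V$ and $\Lambda(V)$. Inequality \eqref{eq:lebesgue} follows from
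\[
\sqrt{1-\kappa}\,\norm{Q_\nu(f-v)}_0\le\norm{Q_\nu(f-v)}_{L^2(\nu)}\le\norm{f-v}_\infty .
\]
For general $V$, the dimension bound for the span of $u_1,\dots,u_i$ gives $\norm{u_i}_a^2\gtrsim i^t$, and hence the first claim. For the second, take the least $n$ with $\dim E_n>\dim V$ and test with an element of $E_n$ that is $H^a$-orthogonal to $V$.
\end{proof}

Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^d$ with $\chi(0)=1$. Let $h\le1$ and let $X\subset\T^d$ be \emph{$h$-separated}, meaning that its points are at distance at least $h$ from each other. For $\bc\in\R^X$ put $g_\bc=\sum_{x\in X}c_x\chi((\cdot-x)/h)$. Then
\begin{equation}\label{eq:bump}
g_\bc|_X=\bc\quad\text{and}\quad\norm{g_\bc}_\alpha\lesssim h^{d/2-\alpha}|\bc|_2\quad\text{for }0\le\alpha\le r.
\end{equation}
For integer orders this holds because the supports are disjoint, and the general case follows by interpolation.

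We also need a standard estimate for local polynomial approximation, of the type in \cite{dorronsoro}. For $0<\ell\le1$ let
\[
e_k(g;x,\ell)=\inf_{\deg p\le k}\ \sup_{|y|\le\ell}|g(x+y)-p(y)| .
\]
We write $e=e_{\lfloor a\rfloor}$ and denote by $q$ the dimension of the space of polynomials of degree at most $\lfloor a\rfloor$. Put $a'=a/2+d/4\in(d/2,a)$.

\begin{lemma}\label{lem:local}
Let $k\in\{0,\lfloor a\rfloor\}$. Set $\varphi(z)=z^{k+1}$ for $z\le1$ and $\varphi(z)=z^{a'}$ for $z>1$. For $g\in H^a$,
\begin{equation}\label{eq:local1}
\int e_k(g;x,\ell)^2dx\lesssim\sum_j\varphi(\ell|j|)^2|\hat g(j)|^2 .
\end{equation}
Consequently, if $\ell$ runs through a geometric progression in $(0,1]$ with ratio $2$, then
\begin{equation}\label{eq:local2}
\sum_\ell\ell^{-2a}\int e(g;x,\ell)^2dx\lesssim\norm g_a^2 .
\end{equation}
\end{lemma}

\begin{proof}
Consider the Hilbert space $H^{a'}((-1,1)^d)$ modulo polynomials of degree at most $k$. By Sobolev embedding, $e_k(g;x,\ell)$ is at most a constant times the norm of $g(x+\ell\,\cdot)$ in this quotient. The norm of $y\mapsto\exp(2\pi{\rm i}\ell j\cdot y)$ in the quotient is $\lesssim\varphi(\ell|j|)$, where we subtract the Taylor polynomial if $\ell|j|\le1$. Parseval's identity in $x$, for functions with values in a Hilbert space, gives \eqref{eq:local1}. For $k=\lfloor a\rfloor$ we have $a'<a<k+1$, so that $\sum_\ell\ell^{-2a}\varphi(\ell|j|)^2\lesssim|j|^{2a}$. This gives \eqref{eq:local2}.
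\end{proof}

Let $\psi_V(y)=\sum_iu_i(y)u_i\in V$, so that $\langle u,\psi_V(y)\rangle_0=u(y)$ for $u\in V$. Put $\omega_V(x,\ell)^2=\sum_ie(u_i;x,\ell)^2$.

\begin{corollary}\label{cor:jets}
We have $\int\omega_V(x,\ell)^2dx\lesssim\ell^{2a}\Lambda(V)$. For every $x$ and $\ell$ there is a subspace $J\subset V$ with $\dim J\le q$ such that $\dist(\psi_V(x+y),J)\le\omega_V(x,\ell)$ whenever $|y|\le\ell$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:local2}. For the second, let $p_i$ attain $e(u_i;x,\ell)$, and let $J$ be spanned by the $q$ coefficients of the $V$-valued polynomial $\sum_ip_i(y)u_i$.
\end{proof}

\section{Concentration of the empirical problem}\label{sec:conc}

The following two-sided estimate requires no assumption on the subspace.

\begin{proposition}\label{prop:risk}
For every finite-dimensional $V$ and every $N\ge1$,
\[
\cE_N(V)\asymp\min\Big\{1,\ \beta(V)+\sqrt{\Lambda(V)/N}\Big\}.
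\]
\end{proposition}

\begin{proof}
Let $\phi(x)\in H^a$ represent evaluation at $x$. Its norm does not depend on $x$. Put $B_X=\frac1N\sum_i\phi(x_i)\otimes\phi(x_i)$, $G_X=PB_X|_V$ and
\[
Z=G_\nu^{-1}P(B_\nu-B_X),\qquad\zeta=\frac1N\sum_i\epsilon_iG_\nu^{-1}P\phi(x_i).
\]
Both are averages of independent centred terms. Since $G_\nu\succeq(1-\kappa)G_{\nu_0}$,
\begin{equation}\label{eq:moments}
\E\norm Z_{\rm HS}^2+\E\norm\zeta_a^2\lesssim\frac1N\int\norm{G_\nu^{-1}P\phi}_a^2\,d\nu=\frac{\tr G_\nu^{-1}}N\lesssim\frac{\Lambda(V)}N .
\end{equation}
Every least squares solution $\hat f$ satisfies $PB_X(\hat f-f^\dagger)=\delta G_\nu\zeta$. Equivalently,
\begin{equation}\label{eq:identity}
(I-Z)(\hat f-f^\dagger)=Q_\nu f^\dagger-f^\dagger+\delta\zeta .
\end{equation}

Consider first the upper bound. If $\norm Z\le\frac12$, then $G_\nu^{-1}G_X=(I-Z)|_V$ is invertible. Hence $\hat f$ is unique and $\norm{\hat f-f^\dagger}_a\le2R\beta(V)+2\delta\norm\zeta_a$. Replacing a solution of norm greater than $2R$ by zero does not increase the error. The error of $f_{V,N}$ never exceeds $3R$, and by \eqref{eq:moments} the event $\norm Z>\frac12$ has probability $\lesssim\Lambda(V)/N$. The upper bound follows.

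For the lower bound we may assume that $\rho=\cE_N(V)<R/40$. Let $f_0$ be the constant function $R/2$, and let $f^\dagger=f_0+f_1$ with $\norm{f_1}_r\le R/4$. Then $f^\dagger\in\Xi(s,R)$ and $\norm{f^\dagger}_a\ge R/4>10\rho$. By Markov's inequality, for each $\nu\in\cP_\kappa$ the event
\begin{equation}\label{eq:event}
\hat f\text{ is unique and }\norm{\hat f-f^\dagger}_a\le10\rho
\end{equation}
has probability at least $0.99$.

Take $\nu=\nu_0$. There is an event $\Omega_+$ of probability at least $\frac12$, determined by the points, on which \eqref{eq:event} has conditional probability at least $0.98$. Given points in $\Omega_+$, the solution $\hat f$ is Gaussian with covariance $\delta^2G_X^{-1}/N$. The difference $Y$ of two conditionally independent copies satisfies $\norm Y_a\le20\rho$ with probability at least $0.96$. On the other hand, $\E\norm Y_a^4\le3(\E\norm Y_a^2)^2$, so the Paley--Zygmund inequality gives $\norm Y_a^2\ge\frac12\E\norm Y_a^2$ with probability at least $\frac1{12}$. Therefore $\delta^2\tr G_X^{-1}\le400N\rho^2$ on $\Omega_+$. The trace of the inverse is convex and decreasing, and $G_{\nu_0}\succeq\frac12\E[G_X\mid\Omega_+]$. We obtain $\Lambda(V)\lesssim N\rho^2$.

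Now let $\nu\in\cP_\kappa$ be arbitrary. By \eqref{eq:moments}, $\norm Z+\norm\zeta_a\lesssim\rho$ with probability at least $\frac12$. At an outcome where \eqref{eq:event} also holds, identity \eqref{eq:identity} yields $\norm{Q_\nu f^\dagger-f^\dagger}_a\lesssim\rho$. Subtracting the case $f_1=0$ gives $\beta(V)\lesssim\rho$.
\end{proof}

\begin{remark}
The map $\nu\mapsto Q_\nu f$ is weakly continuous on $\cP_\kappa$, and $\cP_\kappa$ is closed under mollification. Hence $\beta(V)$ is unchanged, and the proof above still applies, if only designs with smooth densities are admitted. The atoms used in section \ref{sec:lower} are thus a matter of convenience.
\end{remark}

\section{Upper bounds for the reconstruction error}\label{sec:upper}

We use the following known fact. There are absolute constants $c,C>0$ such that, for integers $1\le k\le M$ and $1\le j\le ck/\log(eM/k)$, some $k\times M$ matrix $\Psi$ satisfies $\norm\Psi\le C\sqrt{M/k}$ and
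\begin{equation}\label{eq:rip}
\tfrac12|x|_2\le|\Psi x|_2\le\tfrac32|x|_2\quad\text{for all $x$ with at most $j$ nonzero entries}.
\end{equation}
A matrix with independent centred Gaussian entries of variance $1/k$ has both properties with positive probability, by \cite[Thm.~5.2]{baraniuk} and \cite[Thm.~4.4.5]{vershynin}.

\begin{lemma}\label{lem:kashin}
Let $1\le k\le n^d$. There is a subspace $W(n,k)\subset E_{2n}$ of dimension at most $k$ such that every $g\in E_n$ admits $w\in W(n,k)$ with
\[
\norm w_0\lesssim\Big(\frac{n^d}k\Big)^{1/2}\norm g_0,\qquad
\norm{g-w}_\infty\lesssim\Big(\frac{n^d}k\log\frac{en^d}k\Big)^{1/2}\norm g_0 .
\]
\end{lemma}

\begin{proof}
Let $M=(4n)^d$ and $j=\lfloor ck/\log(eM/k)\rfloor$. If $j=0$, then $w=0$ works, because $\norm g_\infty\le\sqrt M\norm g_0$. Otherwise take $\Psi$ as above. Split $x\in\R^M$ into blocks $x_0,x_1,\dots$ of $j$ entries, in decreasing order of modulus. Then $\sum_{i\ge1}|x_i|_2\le j^{-1/2}|x|_1$, and \eqref{eq:rip} gives
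\[
|x|_2\le2|\Psi x|_2+4j^{-1/2}|x|_1 .
\]
This is an inequality between support functions. It shows that every $y\in\R^M$ admits $z\in{\rm ran}\,\Psi^\top$ with $|z|_2\le2\norm\Psi|y|_2$ and $|y-z|_\infty\le4j^{-1/2}|y|_2$.

Index the coordinates by the grid of mesh $1/(4n)$ in $\T^d$. Let $D$ be the tensor product de la Vall\'ee Poussin kernel with $\hat D(\xi)=1$ for $|\xi|\le n$ and $\hat D(\xi)=0$ for $|\xi|\ge2n$. The map ${\mathcal I}y=M^{-1}\sum_xy_xD(\cdot-x)$ takes values in $E_{2n}$ and recovers each $g\in E_n$ from its grid values. It satisfies $\norm{{\mathcal I}y}_\infty\le3^d|y|_\infty$ and $\norm{{\mathcal I}y}_0\le M^{-1/2}|y|_2$. The vector $y$ of grid values of $g$ has $|y|_2=\sqrt M\norm g_0$. We may therefore take $W(n,k)={\mathcal I}({\rm ran}\,\Psi^\top)$ and $w={\mathcal I}z$.
\end{proof}

\begin{proposition}\label{prop:construction}
Let $s>s_0$, $n\ge2$ and $m=n^d$. There is a subspace $V$, not depending on $s$, such that $\norm v_a\lesssim m^{t/2}\norm v_0$ on $V$ and $\beta(V)\lesssim b(m)$.
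\end{proposition}

\begin{proof}
\emph{Step 1: uniform approximation.} Let $L=\lceil t^{-1}\log_2n\rceil$. For $1\le l\le L$ put
\[
M_l=2^{ld}m,\qquad\pi_l=\tfrac13\big(l^{-2}+L^{-1}+(L+1-l)^{-2}\big),\qquad k_l=\lceil m\pi_l\rceil .
\]
Then $M_L\asymp m^{1+1/t}$, and $W=\sum_lW(2^ln,k_l)$ has dimension at most $C_1m$.

Let $\norm g_r\le1$. Write $g=g_0+\sum_{l=1}^Lg_l+g_\infty$, where $g_0\in E_n$, the term $g_l$ has frequencies $2^{l-1}n<|j|\le2^ln$, and $g_\infty$ has frequencies $|j|>2^Ln$. Then $\norm{g_l}_0\lesssim M_l^{-s-t/2}\norm{g_l}_r$ and $\norm{g_\infty}_\infty\lesssim M_L^{1/2-s-t/2}$. Let $w_l$ approximate $g_l$ as in lemma \ref{lem:kashin}, and put $w=\sum_{l=1}^Lw_l$. Since $M_l/k_l\le3l^22^{ld}$ and $t>1$,
\begin{equation}\label{eq:sup}
\norm{g-g_0-w}_\infty\lesssim m^{-s-\frac t2}\sum_ll^{\frac32}2^{ld(\frac12-s-\frac t2)}+m^{-\frac t2-s+\frac{1-2s}{2t}}\lesssim m^{-\frac t2}b(m).
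\end{equation}
Put $\gamma_l^2=M_l^{1-2s}\norm{g_l}_r^2/k_l$. For $l\le l'$ we have
\[
|\langle w_l,w_{l'}\rangle_a|\le\norm{w_l}_{2a}\norm{w_{l'}}_0\lesssim2^{-a(l'-l)}\gamma_l\gamma_{l'} .
\]
Hence
\begin{equation}\label{eq:wnorm}
\norm w_a^2\lesssim\sum_l\gamma_l^2\le m^{-2s}\max_l\frac{2^{ld(1-2s)}}{\pi_l}\lesssim b(m)^2 .
\end{equation}
In the last step we use the first, second or third term of $\pi_l$ according as $s>\frac12$, $s=\frac12$ or $s<\frac12$.

\emph{Step 2: the Bernstein inequality.} The space $W$ may contain functions of very high frequency, which would inflate the variance. We attach to each of them a function of frequency comparable to $n$. Let $n'=C_2n$ with an integer $C_2$, and let $W'=E_n+W(n',m)\subset E_{2n'}$. We have $\dim(W'+W)\le(3^d+1+C_1)m$ regardless of $C_2$. Fix $C_2$ so that $\dim E_{n'}\ge2\dim(W'+W)$.

Let $Y$ be the $H^a$-orthogonal complement of $W'$ in $W'+W$. By counting dimensions, there is a linear map $U:Y\to E_{n'}$ whose range is $L^2$-orthogonal to $W'+W$ and which satisfies $\norm{Uy}_0=m^{-t/2}\norm y_a$. Define
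\[
V=\{w'+y+Uy\mid w'\in W',\ y\in Y\}.
\]
For $v=w'+y+Uy$ we have $\norm v_0^2=\norm{w'+y}_0^2+m^{-t}\norm y_a^2$. As $y$ is orthogonal to $E_n$, it follows that $\norm y_0\le m^{-t/2}\norm y_a\le\norm v_0$, and so $\norm{w'+Uy}_0\le2\norm v_0$. Since $w'+Uy\in E_{2n'}$, we conclude that $\norm v_a\lesssim m^{t/2}\norm v_0$.

\emph{Step 3: the bias.} Decompose the function $w$ of step 1 as $w'+y$, so that $\norm y_a\le\norm w_a$. Lemma \ref{lem:kashin}, applied to $Uy\in E_{n'}$, gives $w_0\in W(n',m)$ with
\[
\norm{w_0}_0+\norm{Uy-w_0}_\infty\lesssim m^{-t/2}\norm w_a .
\]
The function $v=g_0+w+Uy-w_0$ belongs to $V$. By \eqref{eq:sup} and \eqref{eq:wnorm} it satisfies $\norm{g-v}_a+m^{t/2}\norm{g-v}_\infty\lesssim b(m)$. Now apply \eqref{eq:lebesgue}.
\end{proof}

By lemma \ref{lem:basic} this subspace has $\Lambda(V)\lesssim n^{d(t+1)}$. The upper bound in theorem \ref{thm:tradeoff} follows on taking for $n$ a small multiple of $m^{1/d}$, or $V=\{0\}$ when $m$ is bounded.

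\medskip
{\bf Proof of theorem \ref{thm:svd}(ii).}
We may assume that $N$ is large. Let $m=n^d\asymp N^{1/(2s+t+1)}$. Divide $\T^d$ into cubes of side $\ell=1/(Ln)$, where $L$ is a large fixed integer. Keep the first $\lfloor(1-\kappa)N\ell^d/2\rfloor$ observations in each cube, and apply least squares on $E_n$ to these. If some cube contains too few points, return zero. By Chernoff's bound this has probability at most $\ell^{-d}\exp(-cN\ell^d)$, which is negligible.

Otherwise, the empirical distribution $\mu$ of the retained points gives equal mass to all cubes. Coupling $\mu$ and $\nu_0$ within each cube, we find
\[
\big|\norm g_{L^2(\mu)}-\norm g_0\big|^2\le4\int e_0(g;x,\ell)^2dx .
\]
Let $f_n$ be the Fourier projection of $f^\dagger$ onto $E_n$. For large $L$, inequality \eqref{eq:local1} gives $\norm u_{L^2(\mu)}\ge\frac12\norm u_0$ on $E_n$, and also $\norm{f^\dagger-f_n}_{L^2(\mu)}\lesssim n^{-r}$. The number of retained points is of order $N$. Conditionally on the points, the solution $\hat f$ therefore satisfies $\E\norm{\hat f-f_n}_0^2\lesssim n^{-2r}+m/N$. Thus $\E\norm{\hat f-f^\dagger}_a^2\lesssim m^{-2s}+m^{t+1}/N$, as claimed.
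\hfill$\square$

\section{Optimality over all subspaces}\label{sec:lower}

\subsection{Preliminaries}

Fix $V$, equip it with the inner product of $L^2(\nu_0)$, and write $\beta=\beta(V)$. We add a small cluster of atoms to the uniform design. If the cluster is coarse, least squares nearly interpolates on it. If the cluster is very fine, this is no longer possible unless $\Lambda(V)$ is large. In between, an eigenvalue of the operator $K_\mu$ below passes through $1$, and this produces bias.

For a finite positive measure $\mu$ define $K_\mu:V\to V$ by
\[
K_\mu u=\int u(y)\psi_V(y)\,d\mu(y),\qquad\text{so that}\qquad\langle K_\mu u,u\rangle_0=\int u^2d\mu .
\]
If the mass of $\mu$ is at most $\kappa$, then the normalization of $\nu_0+\mu$ belongs to $\cP_\kappa$. The normal equation for this design reads
\begin{equation}\label{eq:normal}
(I+K_\mu)Q_{\nu_0+\mu}g=Q_{\nu_0}g+\int g\,\psi_V\,d\mu .
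\end{equation}

\begin{lemma}\label{lem:resonance}
Let $\mu$ have mass at most $\kappa$ and consist of atoms of mass at least $w$ on an $h$-separated set. If $K_\mu v=v$ and $\norm v_0=1$, then there is $u\in V$ with
\[
\norm{u-v}_0\le C_0h^{d/2}w^{-1/2},\qquad\norm u_a\le C_0\beta h^{d/2-r}w^{-1/2},
\]
where $C_0$ depends only on $d$ and $r$.
\end{lemma}

\begin{proof}
Let $\bc$ be the vector of values of $v$ at the atoms. As $\int v^2d\mu=1$, we have $|\bc|_2^2\le1/w$. For $g=g_\bc$ the integral in \eqref{eq:normal} equals $K_\mu v=v$. Therefore
\[
u:=2(Q_{\nu_0+\mu}g-Q_{\nu_0}g)=v-2K_\mu(I+K_\mu)^{-1}Q_{\nu_0}g .
\]
Thus $\norm{u-v}_0\le2\norm g_0$, while $\norm u_a\le4\beta\norm g_r$ by the definition of $\beta$. Now use \eqref{eq:bump}.
\end{proof}

Let $\cN(\mu)$ be the number of eigenvalues of $K_\mu$ greater than $1$, counted with multiplicity. It is the least codimension of a subspace of $V$ on which $\int u^2d\mu\le\norm u_0^2$. Consequently,
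\begin{gather}
\cN(\mu)\le\cN(\mu+\mu')\le\cN(\mu)+\#\,{\rm supp}\,\mu',\label{eq:N1}\\
\cN\Big(\frac1k\sum_{i=1}^k\mu_i\Big)\le\sum_{i=1}^k\cN(\mu_i).\label{eq:N2}
\end{gather}
Put
\[
p=8q+1,\qquad\tau=2^{-p}\kappa,\qquad\sigma=d(s-s_0),\qquad\Gamma_n=\{0,\dots,n-1\}^d .
\]
For a finite set $X$, let $\mu_X$ be the uniform measure on $X$ with total mass $\tau$. For $nh\le\frac12$ define
\[
\theta(h,n)=n^{-d}\int_{\T^d}\cN(\mu_{x+h\Gamma_n})\,dx\in[0,1].
\]

\subsection{Proof of the lower bound}

Lemma \ref{lem:resonance} does not exclude the eigenvalue $1$ when $\beta$ is small. It only forces the eigenvector to be close to a smooth function. We show that all such eigenvectors lie near one space of dimension at most $q$, and that a few extra atoms then remove them. As a result, $\theta$ cannot drop much when the grid is contracted.

\begin{lemma}\label{lem:window}
There are constants $0<c_1\le\frac12$ and $C$ with the following property. If $L\ge2$ and $n'\ge1$ are integers, $n=L^pn'$ and $0<h'\le h\le c_1/n$, then
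\[
\theta(h,n)\le\theta(h',n')+\frac3L+Cn^{2a+2d}\Big(\frac h{h'}\Big)^{2a}\big(\beta h'^{-\sigma}\big)^{2+2/t}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: location of the eigenvectors.} Put $w=\tau n^{-d}$ and $H=C_0\beta h'^{d/2-r}w^{-1/2}$. Choose $c_1$ so that $C_0h'^{d/2}w^{-1/2}\le\frac18$. Let $W$ be the span of the basis vectors $u_i$ with $\norm{u_i}_a\le8H$. Then $\dist(u,W)\le\norm u_a/(8H)$ for $u\in V$, and $\Lambda(W)\lesssim H^{2+2/t}$ by lemma \ref{lem:basic}.

Call $x$ \emph{good} if $\omega_W(x,nh)\le\frac14$. By corollary \ref{cor:jets} the remaining points have measure
\begin{equation}\label{eq:bad}
\lesssim(nh)^{2a}H^{2+2/t}\lesssim n^{2a+2d}(h/h')^{2a}\big(\beta h'^{-\sigma}\big)^{2+2/t}.
\end{equation}
Here we used the identity $2a+(2+\frac2t)(\frac d2-r)=-(2+\frac2t)\sigma$.

Fix a good $x$ and the corresponding space $J\subset W$ from corollary \ref{cor:jets}. Let $\Pi$ be the orthogonal projection of $V$ onto $J$. Call $\mu$ \emph{allowed} if it has mass at most $\kappa$ and consists of atoms of mass at least $w$ on an $h'$-separated subset of $x+[0,nh]^d$.

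Suppose that $\mu$ is allowed, $K_\mu v=v$ and $\norm v_0=1$. Lemma \ref{lem:resonance} gives $\dist(v,W)\le\frac14$. The projection of $v=K_\mu v$ onto $W$ equals $\int v\,\psi_W\,d\mu$. Since $\int|v|\,d\mu\le1$, this projection is within distance $\frac14$ of $J$. Hence $\dist(v,J)\le\frac12$, that is, $\norm{\Pi v}_0^2\ge\frac34$.

Consider the quantity
\[
\Phi(\mu)=\tr\big(\Pi K_\mu(I+K_\mu)^{-1}\big)\in[0,q].
\]
It is nondecreasing in $\mu$, because $z/(1+z)$ is operator monotone. The function $\frac{2z}{1+2z}-\frac z{1+z}$ is nonnegative for $z\ge0$ and equals $\frac16$ at $z=1$. It follows that
\begin{equation}\label{eq:increment}
\Phi(2\mu)\ge\Phi(\mu)+\tfrac18\quad\text{if $\mu$ is allowed and $1$ is an eigenvalue of $K_\mu$}.
\end{equation}

\emph{Step 2: removal of the eigenvalue $1$.} For $\iota\in\Gamma_{L^p}$ and $h'\le z\le h$ let
\[
X_\iota(z)=x+hn'\iota+z\Gamma_{n'} .
\]
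The sets $X_\iota(h)$ partition $x+h\Gamma_n$. Sets with different indices $\iota$ are at distance at least $h$, whatever their parameters $z$. For $S\subset\Gamma_{L^p}$ let $\mu_S(z)$ be the uniform measure of mass $\tau$ on $\bigcup_{\iota\in S}X_\iota(z)$.

We construct measures $\varrho_0=0,\varrho_1,\dots$ as follows. At stage $i=0,\dots,8q$ we look for a set $S$ of $L^i$ indices not used at earlier stages, and a number $z\in[h',h]$, such that $1$ is an eigenvalue of $K_{\varrho_i+\mu_S(z)}$. If they exist, we set $\varrho_{i+1}=2(\varrho_i+\mu_S(z))$. If not, we stop.

Each measure $\varrho_i+\mu_S(z)$ has mass $(2^{i+1}-1)\tau\le\kappa$ and is allowed. By \eqref{eq:increment} and monotonicity, every successful stage raises $\Phi$ by at least $\frac18$. As $\Phi\le q$, the construction stops at some stage $i\le8q=p-1$. At most $2L^{i-1}\le L^i$ indices have then been used.

\emph{Step 3: contraction.} Partition $\Gamma_{L^p}$ into $L^{pd-i}$ sets of size $L^i$, one of which contains all used indices. For that set, $\cN(\mu_S(h))\le L^in'^d\le n^d/L$. For every other set $S$, the operator $K_{\varrho_i+\mu_S(z)}$ is continuous in $z\in[h',h]$ and never has the eigenvalue $1$. Thus $\cN(\varrho_i+\mu_S(z))$ is constant in $z$. By \eqref{eq:N1} and \eqref{eq:N2},
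\[
\cN(\mu_S(h))\le\cN(\varrho_i+\mu_S(h'))\le2L^{i-1}n'^d+\sum_{\iota\in S}\cN(\mu_{X_\iota(h')}).
\]
Summing over the partition and using \eqref{eq:N2} again, we obtain
\[
\cN(\mu_{x+h\Gamma_n})\le\frac{3n^d}L+\sum_{\iota\in\Gamma_{L^p}}\cN(\mu_{x+hn'\iota+h'\Gamma_{n'}})
\]
for every good $x$. Divide by $n^d$ and integrate over $x$. The points that are not good contribute at most \eqref{eq:bad}.
\end{proof}

Fix $n_0=4q$. Notice that $0<\sigma<sd<r$ when $s>s_0$.

\begin{proposition}\label{prop:persist}
Let $s>s_0$. There are constants $c_2,C_3>0$ such that $\theta(h,n_0)\ge\frac12$ whenever $\beta\le c_2$ and $C_3\beta^{1/\sigma}\le h<\beta^{1/r}$.
\end{proposition}

\begin{proof}
Put $\gamma=\sigma/(2r)$ and $\eta=\min\{\sigma/(4r),\sigma/(4a+4d)\}$. Starting from $z_0=h\beta^{-1/\sigma}\ge C_3$, define
\[
z_{i+1}=z_i^{1+\gamma},\qquad h_i=z_i\beta^{1/\sigma},\qquad L_i=2^{i+5},\qquad n_{i+1}=L_i^pn_i .
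\]
The sequence $\log n_i$ grows quadratically, while $\log z_i\ge(1+\gamma)^i\log C_3$. For large $C_3$ we therefore have $n_{i+1}\le z_i^\eta$ for all $i\ge0$. Let $k\ge1$ be the first index with $h_k\ge\beta^{1/r}$. Since $z_{k-1}\le\beta^{-1/\sigma}$,
\[
n_kh_k\le z_{k-1}^{\eta+\gamma}h_{k-1}\le\beta^{1/(4r)} .
\]
For small $c_2$, lemma \ref{lem:window} thus applies at each step $i<k$. Using $2a\gamma\le\sigma$, we get
\[
\theta(h_{i+1},n_{i+1})-\theta(h_i,n_i)\le\frac3{L_i}+Cz_i^{(2a+2d)\eta+2a\gamma-2\sigma}\le\frac3{L_i}+Cz_i^{-\sigma/2}.
\]
For large $C_3$ these bounds sum to at most $\frac12$.

It remains to show that $\theta(h_k,n_k)=1$. Let $X=x+h_k\Gamma_{n_k}$, let $0\ne\bc\in\R^X$, and put $u=Q_{\nu_0}g_\bc$. By \eqref{eq:bump}, Sobolev embedding and $\beta\le h_k^r$, both $\norm u_0$ and $\norm{u-g_\bc}_\infty$ are at most $Ch_k^{d/2}|\bc|_2$. As $n_kh_k$ is small,
\[
\norm u_{L^2(\mu_X)}\ge\sqrt\tau\,\big(n_k^{-d/2}-Ch_k^{d/2}\big)|\bc|_2>\norm u_0 .
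\]
The map $\bc\mapsto u$ is linear, so $\cN(\mu_X)=n_k^d$.
\end{proof}

{\bf Proof of theorem \ref{thm:tradeoff}.}
The upper bound was proved in section \ref{sec:upper}. Let $\Lambda(V)\le m^{t+1}$. Lemma \ref{lem:basic} gives $\dim V\lesssim m$ and $\beta\gtrsim m^{-s}$, which settles the case $s>\frac12$. In the other cases we may assume that $\beta$ is smaller than a suitable constant.

Let $s_0<s<\frac12$. Take $h=C_3\beta^{1/\sigma}$ and $X=x+h\Gamma_{n_0}$. Let $J$ be given by corollary \ref{cor:jets} for $V$ and $\ell=n_0h$. The compression of $K_{\mu_X}$ to the orthogonal complement of $J$ has trace at most $\omega_V(x,\ell)^2$. Hence $\cN(\mu_X)\le q+\omega_V(x,\ell)^2$. Integrating and applying proposition \ref{prop:persist}, we find
\[
2q\le n_0^d\,\theta(h,n_0)\le q+Ch^{2a}m^{t+1}.
\]
Thus $\beta\gtrsim m^{-(t+1)\sigma/(2a)}$, and $(t+1)\sigma/(2a)=s-\frac{1-2s}{2t}$.

Now let $s=\frac12$, so that $r=a+d/2$. Consider the powers of two $h$ in the interval $[C_3\beta^{1/\sigma},\beta^{2/d}]$. Their number is of order $\log(1/\beta)$. For each of them $\theta(h,n_0)\ge\frac12$. Therefore the set of $x$ for which $X=x+h\Gamma_{n_0}$ satisfies $\cN(\mu_X)>q$ has measure at least $\frac14$.

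Fix such an $x$. Let $T:V\to\R^X$ be the restriction map and put $w=\tau n_0^{-d}$, so that $K_{\mu_X}=wT^*T$. The eigenvectors of $wTT^*$ with eigenvalue greater than $1$ span a space of dimension greater than $q$. This space contains a unit vector $\bc$ that annihilates the polynomials of degree at most $\lfloor a\rfloor$ on $X$. By \eqref{eq:normal},
\[
u:=Q_{\nu_0+\mu_X}g_\bc=(I+wT^*T)^{-1}(Q_{\nu_0}g_\bc+wT^*\bc).
\]
Since $h^{d/2}\le\beta$ is small, it follows that
\[
\langle\bc,Tu\rangle\ge\tfrac12-\tfrac12w^{-1/2}\norm{g_\bc}_0\ge\tfrac14,\qquad
\norm u_a\le\norm{g_\bc}_a+\beta\norm{g_\bc}_r\lesssim\beta h^{-a}.
\]
Expand $u$ in an $H^a$-orthonormal basis $(v_i)$ of $V$. As $|\langle\bc,Tv_i\rangle|\le|\bc|_1e(v_i;x,n_0h)$, the Cauchy--Schwarz inequality gives
\[
1\lesssim\beta^2h^{-2a}\sum_ie(v_i;x,n_0h)^2 .
\]
Integrate over these $x$, sum over $h$ and apply \eqref{eq:local2}. The result is $\log(1/\beta)\lesssim\beta^2\dim V\lesssim\beta^2m$. Either $\beta\ge m^{-1/4}$ or $\log(1/\beta)\ge\frac14\log m$. In both cases $\beta^2\gtrsim m^{-1}\log m$.
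\hfill$\square$

\medskip
{\bf Proof of theorem \ref{thm:main}.}
Let $s>s_0$ and choose $m\ge2$ with $b(m)^2\asymp m^{t+1}/N$. By theorem \ref{thm:tradeoff}, every $V$ satisfies $\Lambda(V)>m^{t+1}$ or $\beta(V)\gtrsim b(m)$, and some $V$ satisfies both $\Lambda(V)\le m^{t+1}$ and $\beta(V)\lesssim b(m)$. Proposition \ref{prop:risk} yields $\inf_V\cE_N(V)\asymp b(m)$. This is the stated rate: for $s=\frac12$ we have $m\asymp(N\log N)^{1/(t+2)}$, and for $s<\frac12$ we have $b(m)=m^{-(t+1)(s-s_0)/t}$.

If $s\le s_0$, then $\Xi(s',R)\subset\Xi(s,R)$ for all $s'>s_0$. The exponent of the rate for $s'$ tends to zero as $s'\downarrow s_0$, which proves the last claim.
\hfill$\square$

\medskip
{\bf Proof of corollary \ref{cor:cross}.}
Let $s_0<s'<\min\{s,\frac12\}$. Here constants may also depend on $s'$, $D_1$ and $R_0$. Splitting $f\in\Xi(s',1)$ at the frequency $m^{1/d}$ shows that $\norm{(I-P_m)f}_a\lesssim m^{-s'}$. Let $\Delta_m$ be the supremum in the statement. Since $f-Q_\nu f=(I-Q_\nu)(I-P_m)f$, the bias of $V_m$ on $\Xi(s',1)$ is $\lesssim(1+\Delta_m)m^{-s'}$. Moreover, $\Lambda(V_m)\le m^{t+1}/D_1$. Theorem \ref{thm:tradeoff} gives $1+\Delta_m\gtrsim m^{(1-2s')/(2t)}$, and the exponent tends to $s_0$ as $s'\downarrow s_0$.
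\hfill$\square$

\subsection{The singular subspaces}

For $V=E_n$ the eigenvalue $1$ already occurs on a cluster with spacing of order $1/n$.

\medskip
{\bf Proof of theorem \ref{thm:svd}(i).}
The upper bound is \eqref{eq:lebesgue} with $v$ the Fourier projection of $f$. For the lower bound we may assume that $n$ is large. Let $M=\dim E_n$, $k=\lceil\log_2M\rceil$ and $w=\kappa/(k+1)$. Let $\mu$ give mass $w$ to each of the points $(lh,0,\dots,0)$, $0\le l\le k$, and let $T$ be the restriction to these points.

For $h=1/(2n+1)$ we have $TT^*=MI$, and $wM>1$. For $h=1/(4\pi n)$, the vector with entries $c_l=(-1)^l\binom kl$ satisfies
\[
\norm{T^*\bc}_0^2=\sum_{|j|\le n}|1-\exp(2\pi{\rm i}hj_1)|^{2k}\le M4^{-k}<|\bc|_2^2 .
\]
For some intermediate $h\asymp1/n$, the least eigenvalue of $wTT^*$ therefore equals $1$. So $K_\mu$ has a unit eigenvector $v\in{\rm ran}\,T^*$ with eigenvalue $1$.

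For $|j|\le n$ we have $\hat v(j)=\xi(j_1)$, where $\xi$ belongs to the shift-invariant space spanned by the $k+1$ sequences $i\mapsto\exp(-2\pi{\rm i}lhi)$, $i\in\Z$. Restrict this space to $\{0,\dots,\lfloor n/2\rfloor\}$. The orthogonal projection onto the restricted space has trace at most $k+1$, so one of its diagonal entries is at most $2(k+1)/n$. Applying this to shifts of $\xi$, we get
\[
|\xi(i)|^2\le\frac{2(k+1)}n\sum_{|i'|\le n}|\xi(i')|^2\qquad\text{for }|i|\le n/2 .
\]
With $n'=\lfloor n/(24(k+1))\rfloor$, the frequencies with $|j_1|\le n'$ thus carry at most a quarter of $\norm v_0^2$. For large $n$ the function $u$ of lemma \ref{lem:resonance} satisfies $\norm{u-v}_0\le\frac14$. Hence
\[
\tfrac12n'^a\le\norm u_a\lesssim\beta(E_n)\,n^{r-d/2}k^{1/2},
\]
which is the asserted lower bound. The statements about $\cE_N$ follow from proposition \ref{prop:risk}, because $\Lambda(E_n)\asymp m^{t+1}$.
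\hfill$\square$

\section{Conclusions}\label{sec:concl}

We have determined the best rate that least squares on a fixed subspace can guarantee when the design density is only bounded from below. The condition $\cP^\times$ cannot be secured uniformly over such designs. For $s>1/2$ the minimax rate can be reached without it, by enlarging a singular subspace with a comparable number of rough functions. For $s\le1/2$ the method has to be changed, for instance by thinning the data.

Three questions remain. For $s\le1/(2t+2)$ we have excluded algebraic rates, but we have not decided whether uniform consistency is possible. Our optimal subspaces come from random matrices and are not nested, and explicit nested ones would be preferable. Finally, the lower bound relies on $A$ mapping onto a Sobolev space, and we do not know what replaces the threshold for other reproducing kernels.

\end{document}
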